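# Eigenvalue Witnesses for Sign Patterns: Open Sectors and Single Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** A square sign pattern allows a complex number $\lambda$ if some real matrix with that pattern has eigenvalue $\lambda$. For $\lambda=0$, an integer witness is known to be computable in polynomial time. We treat nonzero eigenvalues. For every fixed open sector whose bounding angles are rational multiples of $\pi$, a deterministic polynomial-time algorithm decides whether a pattern allows an eigenvalue in the sector, and outputs an integer witness if it does. The set of allowed arguments can therefore be approximated to any fixed accuracy in polynomial time. For patterns with no zero on the diagonal, the method also decides any fixed nonreal $\lambda\in\mathbb Q(i)$, and hence whether the pattern requires a unique inertia. For general patterns, deciding whether the single number $1+2i$ is allowed is NP-complete. The algorithms rest on an alternative: either a long directed cycle supplies the eigenvalue, or a sparsest realization has few entries across every cut of a depth-first search tree.

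**Keywords:** sign pattern, eigenvalue location, inertia, directed cycle, polynomial-time algorithm

## 1. Introduction

For $A\in\{-1,0,+1\}^{n\times n}$, let
$$\mathcal Q(A)=\{B\in\mathbb R^{n\times n}:\operatorname{sgn}(B)=A\}.$$
The pattern *allows* $\lambda\in\mathbb C$ if $\lambda$ is an eigenvalue of some $B\in\mathcal Q(A)$. Since $\mathcal Q(A)$ is closed under positive scaling, only the argument of a nonzero $\lambda$ matters. The allowed arguments describe which kinds of growth, decay and oscillation are compatible with the signs of the interactions in a linear system.

A pattern does not allow $0$ exactly when it is sign-nonsingular (SNS). This can be tested in polynomial time [17, 20]. Jiang, Gao and Cai [9] showed that a singular integer member of $\mathcal Q(A)$ can also be constructed in polynomial time when one exists. Qualitative stability theory asks the same question for other parts of the plane, and has answered it for particular regions, such as a half-plane or the complement of a line [6, 8, 19]. We give one algorithm for all open sectors whose angles are rational multiples of $\pi$.

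A directed cycle of length $\ell$ contributes $\ell$ equally spaced eigenvalues, so a long cycle meets any given sector. Short cycles cannot be examined one at a time, because together they produce arguments that none produces alone. However, when all cycles are short, the digraph decomposes along cuts that are guarded by few vertices. Many arcs may cross such a cut. We show that the Schur complement on the guard is an affine function of the entries that cross in one direction and avoid the guard. Carathéodory's theorem then removes all but a few crossing entries. Once the phases of an eigenvector are rounded, dynamic programming finds the resulting sparse realization.

**Theorem 1.** *Let $a,b,m$ be integers with $m\ge1$, $|a|\le2m$ and $0<b-a\le2m$, and let*
$$U=\{re^{i\alpha}:r>0,\ a\pi/m<\alpha<b\pi/m\}$$
*be the open sector of width $\varepsilon=(b-a)\pi/m$. There is a deterministic algorithm with running time $(nm)^{O(1/\varepsilon)}$ that, given any $n\times n$ sign pattern $A$ with $n\ge2$, either reports that $A$ allows no eigenvalue in $U$ or outputs an integer matrix $B\in\mathcal Q(A)$ with an eigenvalue in $U$. The entries of $B$ have $O(n\log(nm))$ bits.*

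If every diagonal entry is nonzero, the sector can be replaced by a point. The case $\lambda=i$ is the spectral condition for a Hopf bifurcation.

**Theorem 2.** *Fix a nonreal $\lambda\in\mathbb Q(i)$. There is a deterministic polynomial-time algorithm that, given a square sign pattern $A$ with no zero on the diagonal, either reports that $A$ does not allow $\lambda$ or outputs*
$$B\in\mathbb Q^{n\times n},\qquad z\in\mathbb Z[i]^n\setminus\{0\},\qquad \operatorname{sgn}(B)=A,\qquad Bz=\lambda z.$$

Unless P = NP, the diagonal hypothesis cannot be dropped for all $\lambda$, and the time in Theorem 1 cannot be made polynomial in $n$ and $m$.

**Theorem 3.** *Fix $\lambda=x+iy\in\mathbb Q(i)$ with $xy(x^2-y^2)\ne0$. Deciding whether a square sign pattern allows $\lambda$ is NP-complete, even for patterns with zero diagonal. The decision problem of Theorem 1 is NP-hard when the sector is part of the input and $m\le n^2$.*

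The complexity of allowing a single nonreal number whose argument is a rational multiple of $\pi$ is not settled here for patterns with zeros on the diagonal. Section 7 treats a robust form of the case $\lambda=i$ for all patterns.

## 2. Relation to previous work

Patterns that exclude the open right half-plane were characterized by Quirk and Ruppert [19]. Jeffries, Klee and van den Driessche [8] treated the closed half-plane. Eschenbach and Johnson [6] characterized the patterns that require all eigenvalues to be real, all to be nonreal, or all to be purely imaginary. Eschenbach, Hall and Li [5] studied lines and half-planes for complex ray patterns.

These results give explicit conditions for particular regions. Theorem 1 gives no such list of conditions, and it does not cover closed sectors, but it applies to open sectors of any width and in any position, subject to the rationality of the angles. Attainable eigenvalue arguments have also been studied for nonnegative matrices with a given graph [13] and for matrix families with a given topology [21]. We know of no earlier polynomial-time algorithm for general sectors.

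Patterns requiring a unique inertia are studied in [16], and graph conditions that suffice to exclude imaginary eigenvalues are given in [1]. Theorem 2 provides an exact test when the diagonal has no zero.

Several of our tools are known. Balanced rows are standard for sign patterns [4] and ray patterns [15]. Guarded cuts come from directed tree-width [11], and Lemma 6 is a version of Kintali's bound on directed width in terms of circumference [14]. Guards are normally used to limit how often a path crosses a cut. The new step is Lemma 7, which gives a similar limit for a matrix with a prescribed eigenvalue. The hardness proof uses a Christoffel–Darboux identity of the kind introduced by Heilmann and Lieb [7]. Bencs [3] used such identities to obtain zero-free sectors for independence polynomials, and Lemma 9 is the corresponding statement for perfect matchings.

## 3. Phases and cycles

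### 3.1. Balanced rows

Assume $n\ge2$, and let $V=\{1,\dots,n\}$. The digraph $D$ of $A$ has an arc $vw$ whenever $A_{vw}\ne0$, including loops. Cycles of $D$ are directed and have no repeated vertices.

We use two relaxations of $\mathcal Q(A)$. In its closure $\mathcal Q_0(A)$, each entry is zero or has the prescribed sign. The class $\mathcal Q_1(A)$ consists of the members of $\mathcal Q_0(A)$ whose diagonal has exactly the prescribed signs. For $\tau\in\{0,1\}$, put
$$\Theta_\tau(A)=\{\alpha\in\mathbb R:e^{i\alpha}\text{ is an eigenvalue of some }B\in\mathcal Q_\tau(A)\}.$$

A finite list of complex numbers is *balanced* if some combination of its members with strictly positive coefficients is zero. By Stiemke's theorem of the alternative, a list is unbalanced exactly when it lies in a closed half-plane bounded by a line through $0$, but not in that line.

Equivalently, the list has a nonzero member $c$ with two properties: every nonzero member has an argument in $[\arg c,\arg c+\pi]$, and either some member lies strictly inside this range or none lies at its far end. Thus balance is determined by which members vanish and by the positions, relative to $\pi\mathbb Z$, of the differences between arguments of nonzero members.

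Let $F$ be a set of arcs of $D$ and let $z\in\mathbb C^V\setminus\{0\}$. We call $(F,z)$ a *solution for $\lambda$* if, for every $v\in V$, the list
$$-\lambda z_v,\qquad A_{vw}z_w\quad(vw\in F)\tag{1}$$
is balanced. Dividing by the first coefficient shows that this holds exactly when $Bz=\lambda z$ for some $B\in\mathcal Q_0(A)$ with support $F$. The class $\mathcal Q_1(A)$ corresponds to sets $F$ containing every loop of $D$, and $\mathcal Q(A)$ corresponds to the set of all arcs. If $\lambda$ and $z$ are defined over $\mathbb Q(i)$, linear programming finds a rational $B$ in polynomial time.

### 3.2. Rounding an eigenvector

Call the angles $p\pi/q$ with $p\in\mathbb Z$ and $1\le q\le n$ *critical*. A *cell* is a critical angle or an open interval between consecutive critical angles. Every cell contains an angle $p\pi/q$ with $q\le2n$, since the mediant of two fractions lies between them.

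**Lemma 4 (Phase rounding).** *Let $(F,z)$ be a solution for $e^{i\alpha}$.*

*(a) For every $\alpha'$ in the cell of $\alpha$, there is a solution $(F,z')$ for $e^{i\alpha'}$.*

*(b) If $\alpha=p\pi/q$, there is a solution $(F,z')$ for $e^{i\alpha}$ in which each $z'_v$ is zero or a $2qn$-th root of unity.*

*(c) Let $\lambda\in\mathbb Z[i]\setminus\{0\}$ have an argument in the cell of $\alpha$. There is a solution $(F,z')$ for $\lambda$ with $z'\in\mathbb Z[i]^V$ of size polynomial in $n$ and the size of $\lambda$. It can be computed in polynomial time from a solution as in (b) with $q\le2n$.*

*Proof.* Keep the zero coordinates of $z$, and regard the arguments $\varphi_v$ of the other coordinates as real variables. The arguments of two nonzero members of a list (1) differ by $\varphi_u-\varphi_w+j\alpha+k\pi$, where $j\in\{0,\pm1\}$ and $k\in\mathbb Z$. Require each such difference to keep its position: equal to the same multiple of $\pi$, or strictly between the same two consecutive multiples. This gives a system of inequalities
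$$\varphi_u-\varphi_w\le j\alpha+k\pi\qquad\text{or}\qquad\varphi_u-\varphi_w<j\alpha+k\pi,\qquad |j|\le1.\tag{2}$$
Any values of $\varphi$ and $\alpha$ that satisfy (2) give a solution.

Represent each inequality by an arc from $w$ to $u$, weighted by its right-hand side. The system is feasible if and only if every cycle has nonnegative weight and every cycle containing a strict inequality has positive weight. Necessity follows by summing. For sufficiency, choose $\eta>0$ so that every positive cycle weight is at least $n\eta$, and subtract $\eta$ from the weight of each strict inequality. No negative cycle arises. Shortest-path distances from an auxiliary source, joined to each vertex by an arc of weight zero, then solve (2).

A cycle has weight $j\alpha+k\pi$ with $|j|\le n$. Its sign is constant on each cell, which proves (a). For (b), take $\eta=\pi/(qn)$. All distances are then multiples of $\eta$.

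For (c), use the system at $\alpha=\arg\lambda$. A cycle weight $\omega$ is an argument of a nonzero Gaussian integer of modulus at most $|\lambda|^n$. Hence $\omega\in\pi\mathbb Z$ or $|\sin\omega|\ge|\lambda|^{-n}$. We may therefore take $\eta=\arg(T+i)$ with $T=n|\lambda|^{2n}$. Each distance has the form $j\alpha+k\pi-l\eta$ with $|j|\le n$ and $0\le l\le n$. It is an argument of
$$(-1)^k\lambda^j(T-i)^l,$$
where $\bar\lambda^{|j|}$ replaces $\lambda^j$ if $j<0$. Use these Gaussian integers as the coordinates of $z'$.

The Bellman–Ford algorithm only needs the signs of numbers $j\alpha+k\pi+l\eta$ with coefficients of size $O(n)$. A rough numerical approximation gives the sign unless the number lies in $(-1,1)$. In that case its sign is that of the imaginary part of the corresponding Gaussian integer. ∎

### 3.3. Long cycles and guards

A cycle with more than $L$ vertices can be found in time $n^{O(L)}$ if one exists. Try every path on $L+1$ vertices, and search for a return path that avoids its inner vertices.

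**Lemma 5 (Long cycles).** *Suppose $D$ has a cycle of length $\ell\ge2$.*

*(a) Let $B_0$ agree with $A$ on this cycle and be zero elsewhere. Every open interval of length greater than $2\pi/\ell$ contains a multiple $\alpha$ of $\pi/\ell$ such that $e^{i\alpha}$ is an eigenvalue of $B_0$.*

*(b) Suppose $A$ has no zero on the diagonal, $0<\alpha<\pi$, and $\ell\min\{\alpha,\pi-\alpha\}>2\pi$. Then $e^{i\alpha}$ is an eigenvalue of a member of $\mathcal Q_1(A)$ supported on the cycle and the loops.*

*Proof.* The nonzero eigenvalues of $B_0$ are the $\ell$-th roots of $1$ or of $-1$, which gives (a).

For (b), it suffices to make $\prod_v(e^{i\alpha}-B_{vv})$, taken over the cycle, equal to the product of the entries on its arcs. The latter can be any real number of one prescribed sign. The argument of $e^{i\alpha}-B_{vv}$ ranges over $(0,\alpha)$ if $A_{vv}<0$, and over $(\alpha,\pi)$ if $A_{vv}>0$. The sum of these arguments thus ranges over an interval longer than $2\pi$. ∎

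A *guard* for $X\subseteq V$ is a set $S\subseteq V\setminus X$ that meets every walk which starts in $X$, leaves $X$ and ends in $X$. A *decomposition of width $k$*, where $k\ge1$, is a rooted binary tree with leaf set $V$ in which the set of leaves below each internal node has a guard of size at most $k$. We identify each node with this set of leaves.

**Lemma 6 (Short cycles).** *If every cycle of $D$ has at most $L$ vertices, where $L\ge1$, a decomposition of width $L$ can be computed in polynomial time.*

*Proof.* Run a depth-first search. At each vertex $u$, merge the subtrees of its children in the order of discovery, and then add $u$. Finally, merge the trees of the search forest in the order of discovery. No arc leaves an initial union of whole trees, so these unions have empty guards.

Let $X$ be the union of the first few child subtrees of $u$. Let $P$ consist of $u$ and its ancestors, and let $Y$ be the set of vertices finished before $u$ was discovered. Arcs from $X$ end in $X\cup Y\cup P$, and arcs from $Y$ end in $Y\cup P$. A walk that leaves $X$ and returns must therefore meet $P$. Let $p$ be its first vertex in $P$.

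Prepending a tree path gives a walk from $u$ to $p$ with no inner vertex in $P$. If $p\ne u$, shorten this walk to a path and close it with the tree path from $p$ to $u$. The result is a cycle, so the tree path has at most $L$ vertices. Hence the at most $L$ vertices of $P$ nearest to $u$ guard $X$.

If $X$ is the whole subtree of $u$, the same argument applies with $P$ the set of proper ancestors of $u$. ∎

## 4. Constructing a sparse solution

An arc *crosses* $X$ if exactly one of its ends is in $X$. We use Carathéodory's theorem in the following form: if $r$ real linear equations have a nonnegative solution, they have one with at most $r$ nonzero coordinates.

**Lemma 7 (Sparse realizations).** *Let $\tau\in\{0,1\}$. Among the matrices in $\mathcal Q_\tau(A)$ with eigenvalue $\lambda$, let $B$ have the fewest nonzero off-diagonal entries, and let $F$ be the set of the corresponding arcs. Then each vertex has at most two outgoing and two incoming arcs in $F$. If $S$ guards $X$, at most $8|S|$ arcs of $F$ cross $X$.*

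*Proof.* All modifications below leave the diagonal unchanged. The determinant of $\lambda I-B$ is affine in the magnitudes of the off-diagonal entries of any one row or column. Its vanishing amounts to two real equations. Carathéodory's theorem and minimality give the degree bounds.

Every arc of $F$ lies on a cycle in $F$, since otherwise it could be deleted without changing the characteristic polynomial. We may assume that some arc of $F$ crosses $X$. A cycle through that arc meets $S$, so some arc of $F$ has an end in $S$.

Put $R=V\setminus S$. Then $\lambda$ is not an eigenvalue of the principal submatrix $B[R]$. Otherwise, deleting all arcs of $F$ with an end in $S$ would give a sparser matrix with eigenvalue $\lambda$. In particular, an eigenvector $z$ of $B$ for $\lambda$ has $z_S\ne0$.

Let $F'$ be the set of arcs of $F$ from $X$ to $R\setminus X$. No walk in $D[R]$ uses arcs of $F'$ twice, because it would have to return to $X$ while avoiding the guard. Write
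$$\lambda I-B[R]=K-E,$$
where $E$ is the part of $B[R]$ supported on $F'$. We now let the entries of $E$ vary.

No arc of $F'$ lies on a cycle of $D[R]$, so $\det(K-E)=\det K\ne0$ for every such $E$. Since $K^{-1}$ is a polynomial in $K$, its $(u,v)$ entry is zero unless $D[R]$ has a walk from $u$ to $v$. Therefore $EK^{-1}E=0$, and
$$(K-E)^{-1}=K^{-1}+K^{-1}EK^{-1}.$$
It follows that the Schur complement equation
$$\bigl(\lambda I-B[S]-B[S,R](K-E)^{-1}B[R,S]\bigr)z_S=0$$
is a system of $2|S|$ real linear equations in the magnitudes of the entries of $E$. The original magnitudes satisfy it. Every nonnegative solution gives a member of $\mathcal Q_\tau(A)$ with eigenvalue $\lambda$. By minimality, $|F'|\le2|S|$.

The same argument bounds the number of arcs from $R\setminus X$ to $X$ by $2|S|$. The remaining crossing arcs have an end in $S$, and the degree bounds allow at most $4|S|$ of them. ∎

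The matrix $B$ does not depend on $X$, so the bound holds for all nodes of a decomposition simultaneously.

**Proposition 8.** *Given $A$, a decomposition of width $k$, an index $\tau\in\{0,1\}$ and an angle $\alpha=p\pi/q$, one can decide in time $(qn)^{O(k)}$ whether $\alpha\in\Theta_\tau(A)$. If so, one obtains a solution $(F,z)$ as in Lemma 4(b), with $F$ containing every loop when $\tau=1$.*

*Proof.* Let $\Omega$ consist of zero and the $2qn$-th roots of unity. By Lemmas 7 and 4(b), it suffices to search for solutions in which $z\in\Omega^V$, each vertex has at most two outgoing and two incoming non-loop arcs, and at most $8k$ arcs cross each node.

Label each non-loop arc $vw\in F$ with $z_w$. A *state* of a node $X$ consists of at most $8k$ labelled arcs crossing $X$, together with a bit recording whether $z$ is nonzero somewhere on $X$. Each node has $(qn)^{O(k)}$ states. We compute the attainable ones from the leaves upward.

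At a leaf $v$, enumerate the following choices:

- a value $z_v\in\Omega$;
- at most two incoming non-loop arcs, each labelled $z_v$;
- at most two outgoing non-loop arcs, with arbitrary labels in $\Omega$;
- whether to use the loop at $v$, if there is one, which is compulsory when $\tau=1$.

Keep the resulting state if the list (1) is balanced. By Section 3.1, this test only requires integer arithmetic on exponents.

At a node with children $X'$ and $X''$, combine two attainable states if they contain the same labelled arcs between $X'$ and $X''$. Remove these arcs, unite the others, and take the disjunction of the bits. Keep the result if it has at most $8k$ arcs.

By induction, a state is attainable exactly when it arises from choices at the leaves below it that agree on every arc between those leaves and respect the crossing bounds. Thus the required solution exists exactly when the root attains the state with no arcs and bit $1$. Backtracking recovers it. ∎

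### 4.1. A worked example

Consider
$$A=\begin{pmatrix}-&+&0\\+&-&+\\0&-&-\end{pmatrix}.$$
Apart from loops, its digraph has a positive cycle on $\{1,2\}$ and a negative cycle on $\{2,3\}$. Every realization of the first principal block has real eigenvalues. Every realization of the second has negative trace and positive determinant, so its eigenvalues have negative real parts. Neither cycle, even with its loops, allows $i$.

Nevertheless, for $\lambda=i$ and $z=(1+i,\ 2+4i,\ -3-i)^{\mathsf T}$, all three lists (1) are balanced. Solving for their coefficients gives
$$B=\begin{pmatrix}-3&1&0\\10&-1&4\\0&-1&-1\end{pmatrix},\qquad Bz=iz,\qquad\det(tI-B)=(t^2+1)(t+5).$$
The second row needs both of its off-diagonal entries, so the degree bound in Lemma 7 is attained.

## 5. Bit complexity and proofs of the algorithmic theorems

*Proof of Theorem 1.* Let $J=(a\pi/m,b\pi/m)$. Eigenvalues depend continuously on the matrix, and $U$ is open. Hence $A$ allows an eigenvalue in $U$ if and only if $\Theta_0(A)$ meets $J$.

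Put $L=\lceil2\pi/\varepsilon\rceil$. If $D$ has a cycle of length $\ell>L$, Lemma 5(a) gives a matrix $B_0\in\mathcal Q_0(A)$ with an eigenvalue $\lambda=e^{i\alpha}$, where $\alpha=p\pi/q\in J$ and $q=\ell$.

Otherwise, compute the decomposition of Lemma 6. Apply Proposition 8 with $\tau=0$ to every $\alpha=p\pi/q\in J$ with $q\le2\max\{n,m\}$. A cell that meets $J$ contains one of these angles: its intersection with $J$ is either a critical angle or an open interval, which contains the mediant of its ends. By Lemma 4(a), the answer is negative if all tests fail.

Suppose a test succeeds, and put $\lambda=e^{i\alpha}$. If $z_v=0$, let row $v$ of $B_0$ be zero. Otherwise, write $\lambda z_v$ as a positive combination of one or two of the numbers $A_{vw}z_w$, linearly independent over $\mathbb R$. Each coefficient is $1$ or a ratio of sines of multiples of $\pi/(qn)$, and is at most $qn$. Use these coefficients as the magnitudes in row $v$.

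In both cases we have $B_0\in\mathcal Q_0(A)$ with eigenvalue $\lambda$. Its entries have modulus at most $qn$ and can be computed to any given number of bits in polynomial time. Choose $B_1\in\mathcal Q(A)$ whose entries are multiples of $2^{-s}$ and lie within $2^{1-s}$ of those of $B_0$. The smallest singular value of $\lambda I-B_1$ is at most $n2^{1-s}$, and the largest is at most $3qn^2$. For a suitable $s=O(n\log(nm))$,
$$|\det(\lambda I-B_1)|\le n2^{1-s}(3qn^2)^{n-1}<(qm)^{-n}.$$
So $B_1$ has an eigenvalue at distance less than $1/(qm)$ from $\lambda$. Since $\alpha$ is at least $\pi/(qm)$ from each end of $J$, this eigenvalue lies in $U$. Output $B=2^sB_1$. The total time is $(nm)^{O(L)}$. ∎

*Proof of Theorem 2.* By scaling and conjugation, assume that $\lambda\in\mathbb Z[i]$ has argument $\alpha\in(0,\pi)$. Using the exact comparisons in Lemma 4, choose $\alpha_0=p\pi/q$ in the cell of $\alpha$ with $q\le2n$. Put
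$$L=\lceil2\pi/\min\{\alpha,\pi-\alpha\}\rceil.$$

If every cycle has at most $L$ vertices, apply Lemma 6 and then Proposition 8 with $\tau=1$ and the angle $\alpha_0$. If the test fails, Lemma 4(a) shows that $A$ does not allow $\lambda$.

If there is a longer cycle $v_1\cdots v_\ell$, apply Proposition 8 to the subpattern formed by this cycle and all loops. Adding the vertices one at a time, starting with $v_1,\dots,v_\ell$, gives a decomposition of width $1$: each set is guarded by $\{v_\ell\}$ or by the empty set. The test succeeds by Lemmas 5(b) and 4(a).

After a successful test, Lemma 4(c) gives a solution $(F,z)$ for $\lambda$ over $\mathbb Z[i]$, with every loop in $F$. It remains to restore the missing arcs.

If $z_v\ne0$, then $-\lambda z_v$ and $A_{vv}z_v$ are linearly independent over $\mathbb R$. The nonzero members of the balanced list (1) therefore generate $\mathbb C$ as a convex cone. A list with this property stays balanced when arbitrary members are added.

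While $D$ has an arc $vw$ with $z_v=0$ and $z_w\ne0$, set
$$z_v=\frac{A_{vw}z_w}{\lambda-A_{vv}}.$$
Then $-\lambda z_v+A_{vv}z_v+A_{vw}z_w=0$, so these three numbers also generate $\mathbb C$ as a cone. No nonzero coordinate is ever changed. After at most $n$ steps, every row with $z_v\ne0$ is balanced using all its arcs, and every row with $z_v=0$ has only zero members.

We now have a solution of polynomial size that uses every arc of $D$. Clear the denominators of $z$, and obtain $B\in\mathcal Q(A)$ by linear programming. ∎

## 6. Hardness of a single eigenvalue

Let $G$ be a bipartite graph in which each edge $e$ has a weight $x_e>0$ and an integer exponent $d_e\ge0$. For an edge set $M$, put $d(M)=\sum_{e\in M}d_e$ and $\omega(M)=t^{d(M)}\prod_{e\in M}x_e$. Let $P_G(t)$ be the sum of $\omega(M)$ over all perfect matchings. It is $1$ for the empty graph. The edges of a cycle $C$ of $G$ split into two matchings $C_1$ and $C_2$. Put $h_C=|d(C_1)-d(C_2)|$.

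**Lemma 9 (Zero-free sector).** *Suppose $G$ has a perfect matching and $h_C\le h$ for every cycle $C$, where $h\ge1$. Then $P_G(t)\ne0$ whenever $0<|\arg t|<\pi/h$.*

*Proof.* Use induction on the number of vertices, and assume $\alpha=\arg t>0$. If all perfect matchings have the same exponent, $P_G$ is a nonzero monomial. Otherwise, consider
$$2i\operatorname{Im}\bigl(tP_G'(t)\overline{P_G(t)}\bigr)=\sum_{M,M'}\bigl(d(M)-d(M')\bigr)\omega(M)\overline{\omega(M')}.$$
Split $d(M)-d(M')$ into the contributions of the cycles of $M\triangle M'$. For a fixed such cycle $C$, the parts of $M$ and $M'$ outside $C$ are independent perfect matchings of $G-V(C)$. Collecting terms gives
$$\operatorname{Im}\bigl(tP_G'(t)\overline{P_G(t)}\bigr)=\sum_C h_C\sin(h_C\alpha)\,|\omega(C_1)\omega(C_2)|\,|P_{G-V(C)}(t)|^2.$$
Every summand is nonnegative. Two perfect matchings with different exponents supply a cycle $C$ such that $h_C>0$ and $G-V(C)$ has a perfect matching. Its summand is positive by induction, so $P_G(t)\ne0$. ∎

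We need three published results.

- **Plesník [18].** The directed Hamiltonian cycle problem is NP-complete for planar digraphs in which every vertex has total degree at most three.
- **Kasteleyn [12].** Given a planar bipartite graph with equal sides, one can sign its biadjacency matrix in polynomial time so that all nonzero determinant terms have the same sign.
- **Baker [2, Theorem 3.1].** If $\zeta$ is algebraic, has modulus one and is not a root of unity, there is a constant $c$ such that $|\arg\zeta^q|\ge(q+1)^{-c}$ for all $q\ge1$. Here $\arg$ denotes the principal argument.

*Proof of Theorem 3.* After scaling $\lambda$ to a Gaussian integer, Lemma 4(c) with $F$ the set of all arcs gives a certificate of polynomial size. Thus the first problem is in NP.

For hardness, let $H$ be an instance of Plesník's problem on $N\ge3$ vertices. We may assume that $H$ has no loops or parallel arcs and is not itself a directed cycle.

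Form a bipartite graph $G$ with a row vertex and a column vertex for each vertex of $H$. Join row $v$ to column $v$ by an edge of exponent $1$. For each arc $vw$, join row $v$ to column $w$ by an edge of exponent $0$. Since degrees are at most three, the incoming arcs at each vertex are consecutive in a plane drawing of $H$. Hence $G$ is planar.

Apply Kasteleyn's theorem, and negate rows to make the diagonal positive. Write the resulting pattern as $I-A_H$. The pattern $A_H$ has digraph $H$. For $B\in\mathcal Q(A_H)$ we have
$$\det(tI-B)=P_G(t),$$
where the edges have weights $|B_{vw}|$ off the diagonal and $1$ on it.

We claim that, for any $\mu$ with
$$\pi/N<|\arg\mu|<\pi/(N-1),\tag{3}$$
the pattern $A_H$ allows $\mu$ if and only if $H$ is Hamiltonian.

A cycle $C$ of $G$ with $h_C=N$ alternates through all $N$ diagonal edges, and so corresponds to a Hamiltonian cycle of $H$. If there is none, Lemma 9 applies with $h=N-1$ and excludes $\mu$.

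Conversely, take a Hamiltonian cycle and one further arc. They form exactly one other cycle, of some length $k<N$. A matrix in $\mathcal Q_0(A_H)$ with this support has characteristic polynomial
$$t^N+c_1t^{N-k}+c_2.$$
The positive numbers $c_1$ and $c_2$ can be varied independently, through the extra arc and through an arc outside the shorter cycle.

Assume $\alpha=\arg\mu>0$. The directions of $1$, $\mu^{N-k}$ and $\mu^N$ divide the circle into arcs of lengths $(N-k)\alpha$, $k\alpha$ and $2\pi-N\alpha$. All three are less than $\pi$, so some $c_1,c_2>0$ make $\mu$ a root. Moreover, $1$ and $\mu^{N-k}$ are linearly independent over $\mathbb R$. By the implicit function theorem, we can give every missing arc a small nonzero magnitude and adjust the two chosen arcs so that $\mu$ remains a root. This proves the claim. The assertion about sectors follows with $m=N(N-1)$.

Now replace each arc of $H$ by a directed path of $r$ arcs. Give the first arc the original sign and make the others positive. The new pattern has zero diagonal. Eliminating the inner vertices from the eigenvector equation shows that it allows $\lambda$ if and only if $A_H$ allows $\lambda^r$.

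It remains to find a polynomially bounded $r$ for which $\mu=\lambda^r$ satisfies (3). The only roots of unity in $\mathbb Q(i)$ are $\pm1$ and $\pm i$. The hypothesis on $\lambda$ excludes these values for $\lambda/\bar\lambda$, so $\zeta=\lambda/|\lambda|$ is not a root of unity.

By the pigeonhole principle, some $1\le q\le2N^2$ has $\beta=|\arg\zeta^q|\le\pi/N^2$. This is less than the length of the interval in (3), so some multiple $j\beta$ lies in that interval. Baker's bound makes $j\le\pi/\beta$ polynomial in $N$, and $r=jq$ works. To compute a suitable $r$, try $r=1,2,\dots$ and test (3) by exact comparisons as in Lemma 4. ∎

## 7. Consequences

By Lemma 4(a), the set of arguments allowed by a pattern is a union of cells. Theorem 1 approximates this set.

**Corollary 10 (Approximating the allowed arguments).** *Given a square sign pattern $A$ and an integer $m\ge1$, one can compute in time $(nm)^{O(m)}$ a finite set $Z$ of angles with the following property. Modulo $2\pi$, every allowed argument is within $\pi/m$ of a member of $Z$, and every member of $Z$ is within $\pi/m$ of an allowed argument. Unless P = NP, this cannot be done in time polynomial in $n$ and $m$.*

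*Proof.* For $0\le p<2m$, put $p\pi/m$ in $Z$ if $A$ allows an argument strictly between $(p-1)\pi/m$ and $(p+1)\pi/m$. For the last assertion, the pattern $A_H$ allows either every argument in $(\pi/N,\pi/(N-1))$ or none. Taking $m=5N^2$ distinguishes these cases. ∎

A pattern *requires a unique inertia* if all its realizations have the same numbers of eigenvalues with positive, negative and zero real part.

**Corollary 11 (Unique inertia).** *For square sign patterns with no zero on the diagonal, one can decide in polynomial time whether the pattern requires a unique inertia. If it does not, one can construct a rational realization with eigenvalue $0$ or $i$.*

*Proof.* If neither $0$ nor $i$ is allowed, no realization has an eigenvalue on the imaginary axis. The inertia is then constant on the connected set $\mathcal Q(A)$. If a realization $B$ has such an eigenvalue, then for small $\delta>0$ the matrix $B+\delta I$ is a realization with a different inertia. Use the algorithm of [9] for $0$ and Theorem 2 for $i$. ∎

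For arbitrary diagonals, the eigenvalue $i$ can still be handled if small errors in the phases of the entries are admitted. The block matrix below is familiar from the theory of D-stability [10].

**Proposition 12 (Robust exclusion).** *Let $A$ be any $n\times n$ sign pattern and let $0<\delta<\pi/(4n)$. Call a complex matrix admissible if it arises from a member of $\mathcal Q(A)$ by rotating each entry through an angle of absolute value less than $\delta$. No admissible matrix has eigenvalue $i$ if and only if*
$$\widehat A=\begin{pmatrix}A&I\\-I&A\end{pmatrix}$$
*is SNS. This can be tested in polynomial time.*

*Proof.* Suppose $Cz=iz$ with $C$ admissible and $z\ne0$. Since $8n\delta<2\pi$, we can rotate $z$ so that each nonzero coordinate is at angular distance more than $\delta$ from both axes. Write $z=x+iy$. The real and imaginary parts of $C_{vw}z_w$ then have the signs of $A_{vw}x_w$ and $A_{vw}y_w$. Hence there are $B',B''\in\mathcal Q(A)$ with $B'x+y=0$ and $-x+B''y=0$. So $\widehat A$ is not SNS.

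Conversely, let $(x,y)$ be a nonzero null vector of a member of $\mathcal Q(\widehat A)$, and put $z=\operatorname{sgn}x+i\operatorname{sgn}y$. Consider a list (1) for $\lambda=i$ and the set of all arcs. Its real parts are all zero or include both signs, and the same holds for its imaginary parts.

Suppose the list has nonzero members, all in one open half-plane. Their arguments are multiples of $\pi/4$, so they lie among four consecutive such directions. These lie on one side of a coordinate axis and include only one ray of that axis. One sign condition forces all nonzero members onto that ray, which violates the other.

Thus, unless the list is zero, a convex combination of its nonzero members vanishes. Add a small positive amount to every coefficient in the list. Restore the sum to zero by a small complex change in one coefficient that was already positive. All coefficients now have arguments of absolute value less than $\delta/2$. Dividing by the first coefficient gives a row of an admissible matrix $C$ with $Cz=iz$. For a zero list, use the row of $A$.

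The running time follows from [17, 20]. ∎

## 8. Conclusion

Whether a sign pattern allows an eigenvalue in a fixed open sector, with angles that are rational multiples of $\pi$, can be decided and witnessed in polynomial time. A fixed nonreal point of $\mathbb Q(i)$ is also tractable when the diagonal has no zero. For general patterns, the problem is NP-complete at every such point off the axes and diagonals. The main remaining case is the exact problem for $\lambda=i$ with zeros on the diagonal. There long cycles need not produce the eigenvalue, so the decomposition used here is unavailable.
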